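\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ltw}{\mathcal{L}^{\mathrm{tw}}}
\newcommand{\Llo}{\mathcal{L}^{\mathrm{LoRA}}}
\newcommand{\kf}{\kappa_{\mathrm{full}}}

\title{One Extra Unit: Exact Width and Sharp Weight Cost\\ of Weight-aware Neural Tweakers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PEANuT adapts a frozen matrix $W$ by adding the output $\sigma(W\Theta_1)\Theta_2$ of a small ReLU network. Its authors proved that $2r$ hidden units match rank-$r$ LoRA whenever the loss is invariant under projection onto the column space of $W$. Under the same assumption, we show that $r+1$ units suffice, and we determine exactly which matrices and which updates need the extra unit. We then find the price of a narrow network in weight norm. At width $r<m\le 2r$, with $q=m/(m-r)$, the worst-case cost relative to LoRA is $(1+o(1))\sqrt{2q\log q}$ as $q\to\infty$. For frozen matrices of full row rank it is $(1+o(1))\sqrt{2\log q}$. In particular, $(1+\varepsilon)r$ units suffice at a cost depending only on $\varepsilon$. The upper bounds come from one convex program, and the lower bounds match them including the leading constant.
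\end{abstract}

\section{Introduction}

Parameter-efficient fine-tuning keeps a pre-trained model frozen and learns a small correction to it. For a matrix $W\in\R^{d_1\times d_2}$, LoRA \citep{lora} learns a correction $AB$ of rank at most $r$, using $r(d_1+d_2)$ parameters. PEANuT \citep{peanut} generates the correction from $W$ itself with a network called a \emph{neural tweaker}. A two-layer tweaker with $m$ hidden units has $2md_2$ parameters.

The main theorem of \citet[Proposition~3.2]{peanut} compares the two methods under an invariance assumption on the loss. It says that a ReLU tweaker of width $2r$ is at least as good as rank-$r$ LoRA, which in turn is at least as good as a tweaker of width $r$. The factor of two matters. Width $2r$ saves parameters only if $d_1>3d_2$, and the feed-forward matrices of LLaMA2-7B, for example, do not meet this condition.

We close the gap between $r$ and $2r$. Width alone is an incomplete measure, since a narrow network may need weights that any regularizer would exclude. We therefore also determine how large the weights must be at every width in between.

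Our contributions are these.
\begin{itemize}
\item We prove that $r+1$ units match rank-$r$ LoRA for every $W$. We give necessary and sufficient conditions for $r$ units to suffice, in terms of the nonnegative vectors in the column space of $W$ (Proposition~\ref{prop:width}).
\item We determine the trade-off between width and weight norm, up to absolute constants at all widths and with the sharp constant as $m/r\to1$ (Proposition~\ref{prop:norm}). This is the main technical result.
\item We examine the role of depth, activation and matrix shape. For a matrix in general position with random row signs, the need for the extra unit disappears at aspect ratio $d_1/d_2=2$ (Section~\ref{sec:sens}).
\end{itemize}

\section{Related Work}

Three lines of work bear on our results: 1)~\textbf{expressivity of adapters}, 2)~\textbf{memorization by shallow networks}, and 3)~\textbf{nonnegative representations}. On \emph{adapters}, \citet{zeng} bound the LoRA rank needed to turn one network into another, and \citet{ouyang} and \citet{cera} study other nonlinear adapters. For the ReLU tweaker and a general frozen matrix, we know of no bound better than the $2r$ of \citet{peanut}. That paper also proves a density result for the sine activation without invariance, which we do not address. \emph{Memorization} results apply if the rows of $W$ are viewed as $d_1$ data points in $\R^{d_2}$. For one output, \citet{bubeck} use $4\lceil d_1/d_2\rceil$ ReLU units with biases, and \citet{madden} use about $2d_1/d_2$ smooth units. These results need no invariance, but they require generic rows and a width that grows with the aspect ratio.

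\emph{Nonnegative representations} are the closest to this paper. When $W$ has full row rank, a ReLU tweaker is a semi-nonnegative matrix factorization, that is, a product with one nonnegative factor. \citet[Theorems~1 and~2]{gillis}, and independently \citet{chouh}, show that a rank-$r$ matrix has such a factorization of inner dimension $r+1$, and characterize when $r$ suffices. The full-row-rank case of Proposition~\ref{prop:width}(a,b) is thus theirs. We reach general $W$ through the optimality condition for a minimum-norm nonnegative solution of a linear system, a standard tool in constrained interpolation \citep{micchelli}. Our construction uses mutually orthogonal regular simplices. These are known from the study of positive bases and their cosine measure \citep{naevdal,hare}; see also \citet{forstater} on conic frames. The cosine measure concerns the worst direction for a fixed frame. In our problem the frame may depend on the update, and all pre-activations must lie in a prescribed subspace. To our knowledge, neither asymptotic formula in Proposition~\ref{prop:norm} was known.

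\section{Methodology}

We first recall the setting and the known construction. We then describe a narrower construction and state our results.

\subsection{Preliminary}

Let $W\in\R^{d_1\times d_2}$ have rank $k\ge1$ and column space $\cV$, and let $P=WW^\dagger$ be the orthogonal projection onto $\cV$. A tweaker of width $m$ is
\[
f(W;\theta)=\sigma(W\Theta_1)\Theta_2,\qquad
\theta=(\Theta_1,\Theta_2)\in\R^{d_2\times m}\times\R^{m\times d_2}.
\]
Except in Proposition~\ref{prop:act}, $\sigma(x)=\max\{x,0\}$, applied entrywise. Inequalities between vectors or matrices are entrywise, and logarithms are natural.

A loss $\cL:\R^{d_1\times d_2}\to\R$ is \emph{invariant} if $\cL(M)=\cL(PM)$ for all $M$. This is the assumption of \citet{peanut}. It holds automatically when $W$ has full row rank and is a restriction otherwise. An invariant loss sees only the projected update, so the classes to compare are
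\[
\cR_r=\{PAB:A\in\R^{d_1\times r},\ B\in\R^{r\times d_2}\},\qquad
\cN_m=\{Pf(W;\theta):\theta\text{ has width }m\}.
\]
The class $\cR_r$ consists of the matrices of rank at most $r$ with columns in $\cV$. Put
\[
\Llo_r=\inf_{A,B}\cL(W+AB),\qquad \Ltw_m=\inf_\theta\cL(W+f(W;\theta)).
\]
For an invariant loss these are the infima of $\cL(W+\Delta)$ over $\Delta\in\cR_r$ and $\Delta\in\cN_m$. The theorem of \citet{peanut} reads
\begin{equation}\label{eq:old}
\Ltw_{2r}\le\Llo_r\le\Ltw_r.
\end{equation}

\subsection{Limitation of the Paired Construction}

The proof of \eqref{eq:old} writes each column $a$ of $PA$ as $\sigma(a)-\sigma(-a)$, spending two units per column. The shift of \citet{gillis} spends only one extra unit in total: it adds a common vector to all the columns to make them nonnegative, and then subtracts it. However, the pre-activations $W\Theta_1$ have columns in $\cV$, and $\cV$ may contain no nonnegative vector except zero. The shifted columns are then unavailable as pre-activations. Our way around this is to match only their projections onto $\cV$.

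\subsection{Neural Tweakers with Simplex Blocks}\label{sec:construction}

Let $r<m\le2r$, and set
\[
p=m-r,\qquad q=m/p\ge2,\qquad s=\lceil q\rceil .
\]
Split the $m$ units into $p$ blocks, each of size $\lfloor q\rfloor$ or $\lceil q\rceil$. The vectors in $\R^m$ that sum to zero on every block form a subspace of dimension $r$. Let the rows of $Q\in\R^{r\times m}$ be an orthonormal basis of it. The columns of $Q$ are then the vertices of $p$ mutually orthogonal regular simplices.

Given an update $AB$ with $PA=A$, solve the convex program
\begin{equation}\label{eq:program}
\min_{Z\in\R^{d_1\times r},\ PZ=Z}\ \tfrac12\|\sigma(ZQ)\|_F^2-\langle A,Z\rangle,
\end{equation}
and take
\begin{equation}\label{eq:weights}
\Theta_1=W^\dagger ZQ,\qquad \Theta_2=Q^\top B.
\end{equation}
Appendix~\ref{app:upper} shows that a minimizer exists. Its first-order condition is $P\sigma(ZQ)Q^\top=A$, which gives $Pf(W;\theta)=AB$. When $m=2r$, every block is a pair and we recover the construction of \citet{peanut} up to scaling.

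\subsection{Theoretical Analysis}

The required width depends on $W$ through the cone
\[
\cV_+=\cV\cap\R^{d_1}_+,\qquad\text{with dimension}\quad \nu=\dim\operatorname{span}\cV_+.
\]

\begin{proposition}[Exact width]\label{prop:width}
Let $W$ have rank $k\ge1$ and let $r\ge1$.
\begin{enumerate}
\item[(a)] We have $\cN_r\subseteq\cR_r\subseteq\cN_{r+1}$. Hence every invariant loss satisfies
\[
\Ltw_{r+1}\le\Llo_r\le\Ltw_r.
\]
\item[(b)] An update $\Delta\in\cR_r$ of rank exactly $r$ lies in $\cN_r$ if and only if the cone $\Delta^\top\cV_+$ contains no line.
\item[(c)] We have $\cN_r=\cR_r$ if and only if $\nu\le1$ or $r\ge k$.
\item[(d)] We have $\Ltw_r=\Llo_r$ for every continuous invariant loss if and only if $\nu\le r$. If $\nu>r$, equality fails for a least-squares loss.
\end{enumerate}
\end{proposition}

Thus $2r$ in \eqref{eq:old} can be replaced by $r+1$, and in general by nothing smaller. Parts (c) and (d) differ because $\cN_r$ need not be closed. The proof is in Appendix~\ref{app:width}.

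We turn to the size of the weights. For LoRA, the least value of $\|A\|_F\|B\|_F$ subject to $AB=\Delta$ is the nuclear norm $\|\Delta\|_*$ \citep{srebro}. Define the worst-case relative cost of a tweaker by
\[
\kappa(r,m)=\sup_{W}\ \sup_{0\ne\Delta\in\cR_r}\
\inf\left\{\frac{\|W\Theta_1\|_F\,\|\Theta_2\|_F}{\|\Delta\|_*}:\ \theta\text{ has width }m,\ Pf(W;\theta)=\Delta\right\}.
\]
Here $W$ ranges over nonzero matrices of all sizes, and $\inf\emptyset=\infty$. Define $\kf(r,m)$ in the same way, with $W$ restricted to have full row rank.

Measuring $W\Theta_1$ removes the dependence on the scale and conditioning of $W$. The first-layer weights we construct satisfy $\|\Theta_1\|_F\le\|W^\dagger\|\,\|W\Theta_1\|_F$. The matrices in our lower bounds have all nonzero singular values equal to one, so those bounds apply to $\|\Theta_1\|_F$ too.

\begin{proposition}[Sharp trade-off between width and norm]\label{prop:norm}
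Let $r\ge1$. In (a) and (b), let $r<m\le2r$, $q=m/(m-r)$, $s=\lceil q\rceil$ and $\gamma=\min\{s,\,2\log s+5\}$.
\begin{enumerate}
\item[(a)] For every $W$ and $\Delta\in\cR_r$, some tweaker of width $m$ satisfies $Pf(W;\theta)=\Delta$ and
\[
\|\Theta_2\|_F^2=\|\Delta\|_*,\qquad
\|\sigma(W\Theta_1)\|_F^2\le\gamma\|\Delta\|_*,\qquad
\|W\Theta_1\|_F^2\le s\gamma\|\Delta\|_*.
\]
Moreover, $\kappa(r,m)\le\sqrt{s\gamma}$ and $\kf(r,m)\le\sqrt\gamma$.
\item[(b)] As $q\to\infty$,
\[
\kappa(r,m)=(1+o(1))\sqrt{2q\log q},\qquad
\kf(r,m)=(1+o(1))\sqrt{2\log q}.
\]
Both error terms are $O(\log\log q/\log q)$, uniformly in $r$ and $m$.
\item[(c)] If $m\ge2r$, then $\kappa(r,m)=2$ and $\kf(r,m)=\sqrt2$. If $m\le r$, both are infinite.
\end{enumerate}
\end{proposition}

Both costs are nonincreasing in $m$. The three parts therefore give $\kappa\asymp\sqrt{q\log q}$ and $\kf\asymp\sqrt{\log q}$, with absolute constants, throughout $r<m\le2r$. At the minimal width, $\kappa(r,r+1)\sim\sqrt{2r\log r}$. At width $\lceil(1+\varepsilon)r\rceil$ with $0<\varepsilon\le1$, the cost is $O(\sqrt{\varepsilon^{-1}\log(2/\varepsilon)})$ for every rank and every frozen matrix. The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

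The proposition extends the comparison of losses to regularized training. Rescaling the two layers by reciprocal positive factors balances their norms, and $2\|PAB\|_*\le\|A\|_F^2+\|B\|_F^2$. Hence, for $m>r$, $\lambda\ge0$ and every invariant loss,
\begin{align*}
&\inf_\theta\Big[\cL(W+f(W;\theta))+\frac{\lambda}{\kappa(r,m)}\big(\|W\Theta_1\|_F^2+\|\Theta_2\|_F^2\big)\Big]\\
&\qquad\le\inf_{A,B}\Big[\cL(W+AB)+\lambda\big(\|A\|_F^2+\|B\|_F^2\big)\Big].
\end{align*}

\begin{remark}
The norm bounds also allow invariance to hold only approximately. Suppose that $|\cL(M)-\cL(PM)|\le\epsilon\|M-PM\|_F$ for all $M$. Apply part (a) to $\Delta=PAB$. The resulting update $f$ has the same projection as $AB$, and $\|f\|_F\le\sqrt\gamma\,\|A\|_F\|B\|_F$. Using the hypothesis at $W+f$ and at $W+AB$ gives
\[
\cL(W+f)\le\cL(W+AB)+\epsilon(1+\sqrt\gamma)\|A\|_F\|B\|_F.
\]
\end{remark}

\section{Complexity Analysis}

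\noindent\textbf{Space complexity.}
Width $r+1$ uses fewer parameters than LoRA as soon as $d_1>(1+2/r)d_2$. Table~\ref{tab:count} gives an example. The saving comes from invariance and not from the nonlinearity, since the linear update $W\Theta_1\Theta_2$ of width $r$ also realizes $\cR_r$.

\begin{table}[h]
\centering
\caption{Parameters that suffice to match rank-$r$ LoRA under an invariant loss. The example takes $r=32$ and the $11008\times4096$ shape of the LLaMA2-7B up projection.}\label{tab:count}
\begin{tabular}{lcr}
\toprule
Method & Parameters & Example\\
\midrule
LoRA & $r(d_1+d_2)$ & 483,328\\
Width $2r$ \citep{peanut} & $4rd_2$ & 524,288\\
Width $r+1$, every $W$ & $2(r+1)d_2$ & 270,336\\
Width $r$, when $\nu\le1$ & $2rd_2$ & 262,144\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Computational complexity.}
Problem \eqref{eq:program} is a convex quadratic program: minimize $\frac12\|H\|_F^2-\langle A,Z\rangle$ subject to $H\ge ZQ$ and $PZ=Z$. The proof of Proposition~\ref{prop:norm}(a) applies it after a singular value decomposition and a rotation of the factors. Every rotation gives an exact representation. By Markov's inequality, a uniformly random one gives the stated bounds, with $2\gamma$ in place of $\gamma$, with probability at least $1/2$.

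\section{Sensitivity Analysis}\label{sec:sens}

\citet{peanut} vary the depth, the activation and the adapted module experimentally. We ask how these choices affect the need for the extra unit.

\subsection{Sensitivity w.r.t.\ Depth}

Lemma~\ref{lem:range} below shows that
\begin{equation}\label{eq:class}
\cN_m=\{PH\Theta:H\in\R_+^{d_1\times m},\ \Theta\in\R^{m\times d_2}\}.
\end{equation}
Suppose a deeper tweaker reads its output linearly from a last hidden layer of $m$ ReLU units, with no skip connection around that layer. Its projected updates then lie in $\cN_m$. Depth therefore cannot remove the extra unit for such tweakers.

\subsection{Sensitivity w.r.t.\ Activations}

\begin{proposition}\label{prop:act}
Let $\sigma$ be continuous and strictly increasing near $0$, with $\sigma(0)=0$. Then $\cN_r=\cR_r$ for every $W$ and $r$.
\end{proposition}

This covers Leaky ReLU, GELU, tanh and the sinusoid. Of the five activations tested by \citet{peanut}, only ReLU can need the extra unit. The proof is in Appendix~\ref{app:sens}.

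\subsection{Sensitivity w.r.t.\ Fine-tuned Module}

If $W$ has full row rank, then $\nu=d_1$, and the extra unit is needed for every $r<d_1$. For tall matrices, Proposition~\ref{prop:width} combines with the classical count of \citet{wendel} and \citet{cover}.

\begin{proposition}\label{prop:random}
Let $d_1>d_2>r\ge1$, and suppose that any $d_2$ rows of $W$ are linearly independent. Let $D$ be diagonal with independent uniform signs. For the frozen matrix $DW$,
\[
\Pr(\cN_r\ne\cR_r)=2^{1-d_1}\sum_{i=0}^{d_2-1}\binom{d_1-1}{i}.
\]
If $d_2\to\infty$ and $d_1/d_2\to\alpha$, this probability tends to $1$ for $\alpha<2$ and to $0$ for $\alpha>2$.
\end{proposition}

The same formula holds for a matrix with independent standard Gaussian entries, whose law is unchanged by $D$. It is also relevant to trained weights. In a gated feed-forward block, replacing $(W_{\rm up},W_{\rm down})$ by $(DW_{\rm up},W_{\rm down}D)$ leaves the model unchanged. For an up projection in general position with the shape in Table~\ref{tab:count}, Hoeffding's inequality bounds the probability above by $e^{-360}$.

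\section{Conclusion}

Under projection invariance, a ReLU tweaker matches rank-$r$ LoRA with at most one extra unit, and the cone $\cV_+$ decides when that unit is needed. Narrowing the tweaker from $2r$ towards $r+1$ raises the worst-case weight cost from $2$ to about $\sqrt{2q\log q}$. These results concern representable updates and do not say which update training finds. The lower bounds on the cost are worst-case statements, in which the dimensions of $W$ may be large compared with $r$.

\appendix
\section{Details of Theoretical Results}

\subsection{Proof of Proposition \ref{prop:width}}\label{app:width}

The idea is that, after projection, one hidden unit can imitate any nonnegative vector.

\begin{lemma}\label{lem:range}
Let $\cK=P\R_+^{d_1}$. Then
\[
\{P\sigma(v):v\in\cV\}=\cK=\{y\in\cV:\langle y,x\rangle\ge0\text{ for all }x\in\cV_+\}.
\]
In particular, \eqref{eq:class} holds.
\end{lemma}

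\begin{proof}
Clearly $P\sigma(v)\in\cK$. Conversely, let $y\in\cK$, and let $h$ minimize $\frac12\|h\|^2$ subject to $h\ge0$ and $Ph=y$. The constraints are linear, so the Karush--Kuhn--Tucker conditions hold: $h=v+\mu$ with $v\in\cV$, $\mu\ge0$ and $\mu_ih_i=0$ for all $i$. If $h_i>0$ then $v_i=h_i$, and if $h_i=0$ then $v_i\le0$. Thus $h=\sigma(v)$ and $y=P\sigma(v)$.

For $x\in\cV$ we have $\langle x,Pe_i\rangle=x_i$. Hence $\cV_+$ is the dual cone of $\cK$ within $\cV$. Since $\cK$ is finitely generated, it is closed, and it is in turn the dual cone of $\cV_+$. Finally, the columns of $W\Theta_1$ range independently over $\cV$, which gives \eqref{eq:class}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:width}]
(a) The inclusion $\cN_r\subseteq\cR_r$ is immediate. Given $A$ and $B$, choose a vector $a\ge0$ with $A+a\one^\top\ge0$. As in \citet{gillis},
\[
AB=\begin{bmatrix}A+a\one^\top& a\end{bmatrix}\begin{bmatrix}B\\-\one^\top B\end{bmatrix}.
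\]
By \eqref{eq:class}, $PAB\in\cN_{r+1}$.

(b) Let $S$ be the column space of $\Delta$. If $\Delta=X\Theta$ and $X$ has $r$ columns, these columns form a basis of $S$. So, by Lemma~\ref{lem:range}, $\Delta\in\cN_r$ if and only if $\cK\cap S$ spans $S$.

Let $\mathcal D\subseteq\R^{d_2}$ be the dual cone of the polyhedral cone $\Delta^\top\cV_+$. By Lemma~\ref{lem:range}, $\Delta z\in\cK$ if and only if $z\in\mathcal D$. Hence $\cK\cap S=\Delta\mathcal D$ and $\ker\Delta\subseteq\mathcal D$. It follows that $\cK\cap S$ spans $S$ if and only if $\mathcal D$ spans $\R^{d_2}$. The orthogonal complement of $\mathcal D$ is the largest subspace contained in $\Delta^\top\cV_+$, which proves (b).

(c) If $\nu\le1$, then $\Delta^\top\cV_+$ is always a ray or $\{0\}$. Apply (b) at the rank of $\Delta$, and add zero units if that rank is below $r$. If $r\ge k$, choose a basis of $\cV$ from $\cK$, which spans $\cV$. In both cases $\cN_r=\cR_r$.

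Now let $\nu\ge2$ and $r<k$. Put $E=\operatorname{span}\cV_+$. Choose $x$ in the relative interior of $\cV_+$ and a nonzero $u\in E\cap x^\perp$. Choose $\Delta$ of rank $r$ whose column space contains $u$ and lies in $\cV\cap x^\perp$. For small $\epsilon>0$ we have $x\pm\epsilon u\in\cV_+$ and $\Delta^\top(x\pm\epsilon u)=\pm\epsilon\Delta^\top u\ne0$. By (b), $\Delta\notin\cN_r$.

(d) Keep the notation $E=\operatorname{span}\cV_+$. Suppose $\nu\le r$. By (c) we may assume $r<k$. Among pairs $(A,B)$ with $PA=A$, consider those for which $A$ and $B$ have rank $r$ and $A^\top$ is injective on $E$. They form a dense set, since each condition is the nonvanishing of a nonzero polynomial. For such a pair, $(AB)^\top$ is injective on $E$. As $\cV_+$ contains no line, neither does $(AB)^\top\cV_+$. By (b), $\cN_r$ is dense in $\cR_r$, so the infima of a continuous loss agree.

Suppose instead that $\nu>r$. Choose $x$ in the relative interior of $\cV_+$, and $\Delta$ of rank $r$ with columns in $E\cap x^\perp$. We claim that $\Delta$ is not in the closure of $\cN_r$. Otherwise, let $\Delta_n\to\Delta$ with $\Delta_n\in\cN_r$, and let $T_n$ and $T$ be the restrictions of $\Delta_n^\top$ and $\Delta^\top$ to $E$. The map $T$ has rank $r$, and $Tx=0$. For large $n$, both $T_n$ and $\Delta_n$ have rank exactly $r$, and the maps $T_n^\dagger$ are uniformly bounded. Thus
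\[
x_n=x-T_n^\dagger T_nx\in\ker T_n
\]
tends to $x$, and eventually lies in the relative interior of $\cV_+$. The cone $T_n\cV_+$ then contains a neighborhood of $0$ in $T_nE$, and hence a line. This contradicts (b).

The invariant loss $\cL(M)=\|PM-W-\Delta\|_F^2$ therefore has $\Llo_r=0<\Ltw_r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:norm}(a) and (c)}\label{app:upper}

The solution of \eqref{eq:program} has activations no larger than those of any nonnegative representation with the same frame. The zero sums within blocks then control its pre-activations.

\begin{proof}[Proof of (a)]
By the singular value decomposition, write $\Delta=AB$ with $A\in\R^{d_1\times r}$, $PA=A$ and $\|A\|_F^2=\|B\|_F^2=\|\Delta\|_*$. These properties are preserved on replacing $(A,B)$ by $(AO,O^\top B)$ with $O$ orthogonal. We choose $O$ in Step~3.

\emph{Step 1: existence.} If $y\in\R^\ell$ sums to zero, it has at most $\ell-1$ positive entries, so
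\[
\|\sigma(-y)\|_2\le\|\sigma(-y)\|_1=\|\sigma(y)\|_1\le\sqrt{\ell-1}\,\|\sigma(y)\|_2.
\]
Hence $\|y\|_2^2\le\ell\|\sigma(y)\|_2^2$. Applying this to each block of each row of $ZQ$ gives
\begin{equation}\label{eq:coercive}
\|Z\|_F^2=\|ZQ\|_F^2\le s\|\sigma(ZQ)\|_F^2.
\end{equation}
The objective in \eqref{eq:program} is therefore coercive. It is also continuously differentiable. Let $Z$ be a minimizer and put $H=\sigma(ZQ)$. Stationarity gives $PHQ^\top=A$. The weights \eqref{eq:weights} thus satisfy
\[
W\Theta_1=ZQ,\qquad Pf(W;\theta)=\Delta,\qquad \|\Theta_2\|_F^2=\|B\|_F^2=\|\Delta\|_*.
\]
By \eqref{eq:coercive}, it remains to show that $\|H\|_F^2\le\gamma\|A\|_F^2$.

\emph{Step 2: comparison.} Since $PZ=Z$,
\[
\|H\|_F^2=\langle H,ZQ\rangle=\langle PHQ^\top,Z\rangle=\langle A,Z\rangle.
\]
By \eqref{eq:coercive}, the right side is at most $\sqrt s\,\|A\|_F\|H\|_F$. So $\|H\|_F^2\le s\|A\|_F^2$. Also, if $H'\ge0$ and $H'Q^\top=A$, then
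\[
\|H\|_F^2=\langle A,Z\rangle=\langle H',ZQ\rangle\le\langle H',H\rangle,
\]
and so $\|H\|_F\le\|H'\|_F$.

\emph{Step 3: a random rotation.} For a row vector $a\in\R^r$, obtain $\psi(a)\in\R_+^m$ from $aQ$ by subtracting, in each block, the smallest entry of that block. Vectors that are constant on blocks are orthogonal to the rows of $Q$, so $\psi(a)Q^\top=a$. Applying $\psi$ to each row of $A$ therefore gives a matrix $H'$ as in Step~2.

Let $g$ be a standard Gaussian row vector in $\R^r$. Then $gQ$ has the law of a standard Gaussian vector $\xi\in\R^m$ with its block means subtracted. Consider a block of size $\ell$, and let $\mu$ and $\bar\xi$ be the minimum and the mean of $\xi$ on it. Since $\mu-\bar\xi$ is independent of $\bar\xi$, we have $\E[\mu\bar\xi]=1/\ell$. The Gaussian maximal and Poincar\'e inequalities give $|\E\mu|\le\sqrt{2\log\ell}$ and $\operatorname{Var}\mu\le1$ \citep{blm}. The block thus contributes
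\[
\E\sum_{j}(\xi_j-\mu)^2=\ell-2+\ell\,\E\mu^2\le2(\ell-1)+2\ell\log s
\]
to $\E\|\psi(g)\|^2$. Summing over the blocks,
\[
\frac{\E\|\psi(g)\|^2}{r}\le2+\frac{2m}{r}\log s=2+2\log s+\frac{2\log s}{q-1}\le2\log s+5.
\]
The last step uses $s\le q+1$ and $q\ge2$.

The map $\psi$ is positively homogeneous. For a uniformly random orthogonal $O$, it follows that $\E\|\psi(aO)\|^2=\|a\|^2\,\E\|\psi(g)\|^2/r$. Summing over the rows of $A$, we find an $O$ for which the rotated factors give $\|H'\|_F^2\le(2\log s+5)\|A\|_F^2$. With this choice, Step~2 yields $\|H\|_F^2\le\gamma\|A\|_F^2$.

This proves the three norm statements and $\kappa\le\sqrt{s\gamma}$. If $W$ has full row rank, use $\Theta_1=W^\dagger H$ instead. Then $W\Theta_1=H=\sigma(H)$, so $\kf\le\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of (c)]
At $m=2r$ we have $s=\gamma=2$, so (a) gives the upper bounds for all $m\ge2r$. For the lower bounds, let $u=(1,-1)^\top/\sqrt2$.

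Take $W=\Delta=u$. Since $P\sigma(tu)=tu/2$ for every real $t$, a representation must have $\Theta_1\Theta_2=2$. Thus $\|W\Theta_1\|_F\|\Theta_2\|_F\ge2$.

Next take $W=I_2$ and $\Delta=ue_1^\top$. Every $h\ge0$ satisfies $|\langle u,h\rangle|\le\|h\|/\sqrt2$. Hence
\[
1=u^\top\sigma(\Theta_1)\Theta_2e_1\le\|\Theta_1\|_F\|\Theta_2\|_F/\sqrt2.
\]
Finally, for $m\le r$, apply Proposition~\ref{prop:width}(c) to $W=I_{r+1}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:norm}(b)}\label{app:lower}

We use an update with Gaussian rows. At most $m-r$ units can be inactive on a typical row, so an average unit is inactive on at most a fraction $1/q$ of the rows. We show that this forces mean activations of about $\sqrt{2\log q}$. If the pre-activations must also have mean zero, the few inactive rows have to cancel that mean, which costs a further factor $\sqrt q$.

Write $\tau(t)=\Pr(\xi>t)$ for a standard normal $\xi$, with $\tau(-\infty)=1$.

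\begin{lemma}\label{lem:gauss}
Let $C\in\R^{r\times m}$ have unit columns $c_1,\dots,c_m$, let $b\in\R^r$, and put $p=m-r$. Let $g\sim N(0,I_r)$, and let $h\in\R_+^m$ be an integrable random vector with $Ch=g+b$ almost surely. Then
\begin{equation}\label{eq:zeros}
\sum_{j=1}^m\Pr(h_j=0)\le p,
\end{equation}
and, for all $t>0$ and $w\in[0,1]^m$,
\begin{equation}\label{eq:means}
\sum_{j=1}^m w_j\,\E h_j\ge t\Big(\sum_{j=1}^m w_j-\frac{p}{\tau(t)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Almost surely, $g+b$ lies in no subspace spanned by fewer than $r$ columns of $C$. Every representation of it then has at most $p$ zero entries. This proves \eqref{eq:zeros}.

The cone $C\R_+^m$ is closed and has full measure, so it equals $\R^r$. Up to scaling, $\ker C$ has finitely many nonzero vectors of minimal support. Both sides of \eqref{eq:means} are continuous in $w$, so we may assume that $w\in(0,1)^m$ and that $w$ is orthogonal to none of these vectors.

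For $x\in\R^r$, consider the feasible and bounded linear program
\[
\min\{\langle w,z\rangle:Cz=x,\ z\ge0\}.
\]
Let $\lambda$ be an optimal dual solution, so that $C^\top\lambda\le w$, and let $J=\{j:\langle c_j,\lambda\rangle=w_j\}$. A kernel vector $z$ supported in $J$ satisfies $\langle w,z\rangle=\langle\lambda,Cz\rangle=0$. By the choice of $w$, the columns indexed by $J$ are therefore independent. Every primal optimum is supported in $J$, so the optimum $h^*(x)$ is unique. Conversely, complementary slackness shows that $h^*(Cz)=z$ for every $z\ge0$ supported in $J$. Thus $h^*$ is linear on each of finitely many closed cones that cover $\R^r$, and in particular it is measurable.

If $h_j^*(x)>0$, then $j\in J$, and so
\[
h^*(x+uc_j)=h^*(x)+ue_j\qquad\text{for all }u\ge-h_j^*(x).
\]
Consequently, for any fixed $x$, the function $u\mapsto h_j^*(x+uc_j)$ either vanishes identically or equals $\sigma(u+T)$ for some real $T$. In the first case we set $T=-\infty$.

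Decompose $g=g^\perp+\xi c_j$, where $\xi=\langle g,c_j\rangle$ is standard normal and independent of $g^\perp$. Then
\[
h_j^*(g+b)=\sigma(\xi+T_j),
\]
where $T_j\in[-\infty,\infty)$ is a measurable function of $g^\perp$. Conditioning on $g^\perp$ gives
\[
\Pr\big(h_j^*(g+b)=0\big)=\E\,\tau(T_j)\ge\tau(t)\Pr(T_j<t),\qquad
\E h_j^*(g+b)\ge t\Pr(T_j\ge t).
\]
The count of zero entries applies to $h^*(g+b)$ as well, so $\sum_j\Pr(T_j<t)\le p/\tau(t)$. By optimality, $\langle w,h\rangle\ge\langle w,h^*(g+b)\rangle$ almost surely. Taking expectations and using $w_j\le1$ proves \eqref{eq:means}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:norm}(b)]
The upper bounds follow from (a). For the lower bounds, fix $r$ and $m$.

\emph{Step 1: the hard instances.} Choose $g^{(1)},g^{(2)},\ldots\in\R^r$ whose empirical distributions converge weakly to $N(0,I_r)$, together with their first and second moments. An independent Gaussian sample has this property almost surely. For $n>r$, let $G_n\in\R^{n\times r}$ have the first $n$ of these vectors as rows. We treat two cases together:
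\[
\text{full: }\ W_n=I_n,\quad K>\kf(r,m);\qquad\qquad
\text{centered: }\ W_n=I_n-\tfrac1n\one\one^\top,\quad K>\kappa(r,m).
\]
Here $K$ is any finite number with the stated property. In both cases $W_n$ is its own column-space projection. Let
\[
\Delta_n=n^{-1/2}\begin{bmatrix}W_nG_n&0\end{bmatrix}\in\R^{n\times n}.
\]
Then $\Delta_n\in\cR_r$ and $\|\Delta_n\|_*\to r$. By the choice of $K$, there is a representation of $\Delta_n$ of width $m$ with $\|Y\|_F\|\Theta_2\|_F\le K\|\Delta_n\|_*$, where $Y=W_n\Theta_1$.

Let $\tilde c_j\in\R^r$ consist of the first $r$ entries of row $j$ of $\Theta_2$. Multiply column $j$ of $Y$ by $\sqrt n\,\|\tilde c_j\|$, and call the rows of the resulting matrix $y^{(1)},\dots,y^{(n)}$. Let $C_n$ have columns $\tilde c_j/\|\tilde c_j\|$, using an arbitrary unit vector when $\tilde c_j=0$. The kernel of $W_n$ contains only constant vectors. By positive homogeneity, there is therefore a $b_n\in\R^r$ with
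\begin{equation}\label{eq:finite}
C_n\sigma(y^{(i)})=g^{(i)}+b_n\qquad(1\le i\le n).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:moment}
\sum_{j=1}^m\Big(\frac1n\sum_{i=1}^n\big(y^{(i)}_j\big)^2\Big)^{1/2}\le\|Y\|_F\|\Theta_2\|_F\le K\|\Delta_n\|_*.
\end{equation}
In the centered case we also have $\sum_iy^{(i)}=0$.

\emph{Step 2: passage to the limit.} Averaging \eqref{eq:finite} over $i$ and using \eqref{eq:moment} shows that $b_n$ is bounded. The empirical laws of the pairs $(g^{(i)},y^{(i)})$ have bounded second moments, so they are tight. Along a subsequence, $C_n\to C$, $b_n\to b$, and these laws converge weakly to the law of a pair $(g,y)$ with $g\sim N(0,I_r)$. The columns of $C$ are unit vectors. Skorokhod's representation theorem and Fatou's lemma give
\begin{equation}\label{eq:limit}
C\sigma(y)=g+b\quad\text{almost surely},\qquad \sum_{j=1}^m(\E y_j^2)^{1/2}\le Kr\le Km.
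\end{equation}
Bounded second moments imply uniform integrability, so $\E y=0$ in the centered case. We now apply Lemma~\ref{lem:gauss} to $h=\sigma(y)$. Fix $t>0$ and put $\eta=1/(q\tau(t))$, so that $p/\tau(t)=\eta m$.

\emph{Step 3: the full case.} Take $w=\one$ in \eqref{eq:means}. With \eqref{eq:limit}, this gives $Km\ge tm(1-\eta)$. Hence
\begin{equation}\label{eq:lowfull}
\kf(r,m)\ge t(1-\eta).
\end{equation}

\emph{Step 4: the centered case.} Let $\delta_j=\Pr(y_j\le0)$. By \eqref{eq:zeros}, the average of the $\delta_j$ is at most $1/q$. Since $\E y_j=0$,
\[
\E h_j=\E\,\sigma(-y_j)\le\sqrt{\delta_j}\,(\E y_j^2)^{1/2}.
\]
Take $w_j=(1+q\delta_j/\eta)^{-1/2}$. Then $w_j\sqrt{\delta_j}\le\sqrt{\eta/q}$. Moreover, $w_j$ is a convex decreasing function of $\delta_j$, so Jensen's inequality gives $\sum_jw_j\ge m\sqrt{\eta/(1+\eta)}$. Combining these facts with \eqref{eq:means} and \eqref{eq:limit},
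\[
\sqrt{\eta/q}\;Km\ge\sum_jw_j\,\E h_j\ge tm\Big(\sqrt{\frac{\eta}{1+\eta}}-\eta\Big).
\]
Hence
\begin{equation}\label{eq:lowgen}
\kappa(r,m)\ge t\sqrt q\,\Big(\frac1{\sqrt{1+\eta}}-\sqrt\eta\Big).
\end{equation}

\emph{Step 5: the choice of $t$.} For large $q$, choose $t>0$ with $\tau(t)=(\log q)^2/q$. Then $\eta=(\log q)^{-2}$. The tail estimate $\tau(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ gives
\[
t=\sqrt{2\log q}\,\Big(1-O\Big(\frac{\log\log q}{\log q}\Big)\Big).
\]
Substituting in \eqref{eq:lowfull} and \eqref{eq:lowgen} proves both lower bounds. They depend on $r$ and $m$ only through $q$, so they are uniform.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:act} and \ref{prop:random}}\label{app:sens}

\begin{proof}[Proof of Proposition \ref{prop:act}]
As before, $\cN_r\subseteq\cR_r$. For distinct $v,v'$ in a small ball about $0$ in $\cV$,
\[
\langle P\sigma(v)-P\sigma(v'),v-v'\rangle=\sum_i\big(\sigma(v_i)-\sigma(v_i')\big)(v_i-v_i')>0.
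\]
So $v\mapsto P\sigma(v)$ is continuous and injective on this ball, and it fixes $0$. By invariance of domain, its image contains a neighborhood of $0$ in $\cV$. Given $A$ and $B$, for small $\epsilon>0$ we can therefore solve $P\sigma(W\Theta_1)=\epsilon PA$ column by column. Take $\Theta_2=B/\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:random}]
Suppose that $DWz\ge0$ for some $z\ne0$. At most $d_2-1$ entries of $DWz$ vanish, and the corresponding rows are independent. A small perturbation of $z$ therefore makes all entries positive. Thus $\nu$ is either $0$ or $d_2$ for the matrix $DW$.

By Proposition~\ref{prop:width}(c), $\cN_r\ne\cR_r$ exactly when $\nu=d_2$. This happens exactly when the diagonal of $D$ is the sign pattern of a vector $Wz$ with no zero entries. For $d_1$ vectors in $\R^{d_2}$ of which any $d_2$ are independent, the number of such patterns is $2\sum_{i=0}^{d_2-1}\binom{d_1-1}{i}$ \citep[Theorem~1]{cover}. Dividing by $2^{d_1}$ gives the formula. It is the probability that a $\mathrm{Binomial}(d_1-1,\frac12)$ variable is less than $d_2$, so the limits follow from the law of large numbers.
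\end{proof}

\end{document}
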